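# Freezing and Collapse of Graph Stein Operators Refitted to Their Own Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Stein operator behind AgraSSt generates a Glauber dynamics whose edge probabilities are estimated from sample graphs. We ask how far this dynamics can travel when the sample is its own current state, and we answer the question for two kinds of estimator. With a lookup table of endpoint degrees and a dense input with independent edges, the total number of edge changes is asymptotically half the number of vertex pairs whose degrees differ by one. For $G(n,p)$ this is $n^{3/2}/(4\sqrt{\pi p(1-p)})$, so the dynamics freezes close to its input. With logistic or calibrated kernel ridge regression, it makes order $n^3$ changes and ends in a nearly regular graph. The rescaled degree variance then converges to a squared Bessel process of dimension $-2$. No single-edge dynamics that preserves the expected numbers of edges and two-stars can make asymptotically more changes on average.

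**MSC2020 Subject Classification.** 60J27, 60F17, 05C80, 62G08

## 1 Introduction

The Glauber dynamics of an exponential random graph model (ERGM) provides a Stein operator for the model (Reinert and Ross, 2019). For implicit generators, the AgraSSt procedure of Xu and Reinert (2022) replaces the conditional edge probabilities in this operator by estimates. These come from a lookup table indexed by a local statistic, such as the degrees of the two endpoints, or from smoothing. Their Proposition A.2 considers a table computed from a single graph.

A table computed from one graph can be recomputed after every move of the dynamics. This is the SteinGen generator of Reinert and Xu (2024), whose guarantees draw on approximating an ERGM by a Bernoulli graph. Once the estimate is fed back, however, its errors can accumulate. *How many edges can such a chain change in its whole lifetime, and in what kind of graph does it stop?*

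Models trained on their own output are known to degenerate (Shumailov et al., 2024). The closest result is due to Jangjoo et al. (2025). They show that repeated maximum likelihood fitting in an exponential family makes the sufficient statistics martingales, deduce absorption, and derive a diffusion approximation. Their model is fixed, and each round draws many independent samples from it. We start from the same martingale idea. In our setting there is only one graph, the table grows with it, and the estimator is refitted long before the chain can equilibrate. We know of no earlier estimate of the lifetime of such a chain for a non-constant statistic.

We prove three results.

1. We bound the expected number of edge changes, for every input, by explicit functions of its degrees (Proposition 3.1).
2. For the endpoint-degree table, we find this number asymptotically, for all dense inputs with independent edges (Theorem 3.2).
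3. For smooth fits, we find the scaling limit of the degree variance and the mean degree, up to absorption (Theorem 3.3).

For a $G(n,p)$ input the answers are as follows, with $\Gamma\sim\mathrm{Gamma}(2,1)$. The first row is the classical Moran (1958) model.

| Estimator | Total number of edge changes | Final graph |
|---|---|---|
| one-cell table | mean $\sim p(1-p)n^4/4$ | empty or complete |
| smooth fit on degrees | $\sim p(1-p)n^3/(4\Gamma)$ in law | degree variance $o(n)$ |
| endpoint-degree table | $\sim n^{3/2}/(4\sqrt{\pi p(1-p)})$ | a near copy of the input |

Section 2 fixes notation and Section 3 states the results. Section 4 applies them to graph generation, and Section 5 describes what remains open. Proofs are in the Supplementary Information (SI).

## 2 Background: approximate Stein operators for graphs

A graph on $n$ vertices is a vector $x\in\{0,1\}^N$, $N=\binom n2$, indexed by vertex pairs $s=ij$. It has $m$ edges, density $p(x)=m/N$, degrees $d_i$ and mean degree $\bar d$. Put
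$$z_i=d_i-\bar d,\qquad V=\sum_i z_i^2,\qquad h_a=\#\{i:d_i=a\},\qquad Q_j=\sum_a h_ah_{a+j}.$$
Thus $V/n$ is the degree variance, and $Q_1$ counts the pairs whose degrees differ by one. Hamming distance is denoted by $d_H$.

Let $\Delta_sf(x)$ be the value of $f$ with $s$ present minus its value with $s$ absent. Given estimated edge probabilities $\hat q_s$, the approximate Stein operator of Xu and Reinert (2022) is
$$\mathcal A_{\hat q}f(x)=\frac1N\sum_s(\hat q_s-x_s)\Delta_sf(x).$$

The *type* of $s=ij$ is the unordered pair $\{d_i-x_s,\,d_j-x_s\}$, and $k_s=d_i+d_j-2x_s$ is its sum. A *lookup table* gives each vertex pair a label, and sets $\hat q_s$ equal to the fraction of edges among the pairs with the same label as $s$. The labels Sum_deg and Bi_deg of Xu and Reinert are $k_s$ and the type. We take the latter unordered, so that the table does not depend on the numbering of the vertices.

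The changes in the two-star and three-star counts at a pair of type $\{a,b\}$ are $a+b$ and $\binom a2+\binom b2$, and these determine $\{a,b\}$. Hence Bi_deg is also the table for the ERGM with edges, two-stars and three-stars.

## 3 The refitted chain

A *fitting rule* is a map $g:\{0,1\}^N\to[0,1]^N$. In the *refitted chain* $(X_t)$, every pair has a rate-one Poisson clock. When the clock of $s$ rings in state $x$, the indicator $x_s$ is redrawn as Bernoulli$(g_s(x))$. The generator is
$$\mathcal Lf(x)=N\mathcal A_{g(x)}f(x)=\sum_s(g_s(x)-x_s)\Delta_sf(x).$$
When $g$ is a lookup table this is SteinGen, with one unit of time corresponding to $N$ steps. A redraw that changes $x_s$ is a *flip*. Let $T_t$ count the flips up to time $t$, and let $T=T_\infty$. If $T<\infty$, we write $X_\infty$ for the final graph.

### 3.1 Conservation laws

Call $g$ *calibrated* if, for every $x$,
$$\sum_s(g_s-x_s)=\sum_s(g_s-x_s)k_s=0. \tag{1}$$
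This says exactly that the expected numbers of edges and two-stars are preserved from every starting graph. Any table whose label determines $k_s$ is calibrated, including the table for edges, two-stars and triangles.

**Proposition 3.1.** *Let $X_0=x$ be any graph.*

*(a) If $g$ is calibrated, then $m(X_t)$ and $V(X_t)+4T_t/n$ are martingales, and*
$$\mathbb ET=\operatorname{Var}m(X_\infty)=\frac n4\big(V(x)-\mathbb EV(X_\infty)\big)\le \frac n4V(x).$$

*(b) If $g$ is a table whose label determines the type, then each $h_a(X_t)$ is a martingale, and*
$$\mathbb ET\le Q^*(x):=\sum_{a:\,h_{a+1}>0}h_a(h_{a+1}+h_{a+2})\le Q_1(x)+Q_2(x).$$

### 3.2 Estimation with a lookup table

By part (b), a degree that disappears never returns. The next result, proved in SI A.2, says that the chain stops after using up almost all pairs with adjacent degrees, at a rate of two per flip.

**Theorem 3.2.** *Let $g$ be the Bi_deg table. Let $X_0$ have independent edges with arbitrary probabilities in $[\delta,1-\delta]$, where $\delta>0$, and put $Q=Q_1(X_0)$. There are $c,C>0$, depending only on $\delta$, such that for large $n$ we have $cn\le\mathbb EQ\le Cn^{3/2}$ and*
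$$\mathbb E\Big|T-\frac Q2\Big|+\mathbb E\Big|d_H(X_0,X_\infty)-\frac Q2\Big|+\mathbb E\big(T-T_{n^{-1/3}}\big)\le Cn^{-1/40}\,\mathbb EQ.$$

### 3.3 Estimation with smoothing

For vectors indexed by pairs, write $\langle y,y'\rangle=N^{-1}\sum_sy_sy'_s$, with norm $\|\cdot\|_2$. Let $g^0$ be the least squares fit of $x$ on $1$ and $k$. We consider two rules.

**Logistic rule.** Here $g$ is the logistic regression of $x$ on $1$ and $k$. This is the maximum pseudo-likelihood fit of the edge–two-star ERGM (Strauss and Ikeda, 1990).

**Kernel rule.** Put $G(y)=e^{-y^2/(2\omega^2)}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of functions of the type, with either of the kernels
$$G(a+b-a'-b'),\qquad \tfrac12\big[G(a-a')G(b-b')+G(a-b')G(b-a')\big].$$
Then $g=g^0+f$, where $f\in\mathcal H$ minimises
$$\|x-g^0-f\|_2^2+\lambda\|f\|_{\mathcal H}^2\quad\text{subject to}\quad\langle f,1\rangle=\langle f,k\rangle=0.$$
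This is a calibrated form of the kernel ridge regression suggested by Xu and Reinert. A similar orthogonality constraint is used by Plumlee and Joseph (2018).

On graphs where a fit is undefined or leaves $[0,1]^N$, we use the Sum_deg table as a fallback. Both rules are then calibrated. Define
$$\|y\|_\square=n^{-2}\max_{\alpha,\alpha'\in[-1,1]^n}\Big|\sum_{i\ne j}\alpha_i\alpha'_jy_{ij}\Big|.$$

**Assumption 1.** The inputs $x_n$ satisfy:

- $p_n=p(x_n)\to p\in(0,1)$;
- $V_n=V(x_n)$ is such that $V_n/n^2$ has a positive finite limit, and $\max_i|z_i|=o(n)$;
- $\varepsilon_n:=n^{-1/2}+\|x_n-p_n\|_\square\to0$.

For the kernel rule, we also require $0<\lambda_n\le1$ and $\varepsilon_n+1/\omega_n=o(\lambda_n^{3/2})$.

With probability tending to one, $G(n,p)$ meets these conditions with $V_n\sim p(1-p)n^2$ and $\varepsilon_n=O(n^{-1/2})$. One may then take, for example, $\omega_n=\sqrt n$ and $\lambda_n=n^{-1/4}$.

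Let $B,B'$ be independent Brownian motions. Let $U$ be the squared Bessel process of dimension $-2$,
$$dU_r=-2\,dr+2\sqrt{U_r}\,dB_r,\qquad U_0=1,$$
and let $\zeta$ be the time at which it reaches zero.

**Theorem 3.3.** *Take either rule under Assumption 1, and put $t(r)=rV_n/(2np(1-p))$. Then*
$$\left(\frac{V(X_{t(r)})}{V_n},\ \frac{2T_{t(r)}}{nV_n},\ \frac{\bar d(X_{t(r)})-\bar d(x_n)}{\sqrt{2V_n/n}}\right)\Longrightarrow\big(U_{r\wedge\zeta},\ r\wedge\zeta,\ B'_{r\wedge\zeta}\big) \tag{2}$$
*for uniform convergence on $0\le r\le\infty$. In particular, with $\Gamma\sim\mathrm{Gamma}(2,1)$ and an independent standard normal $\mathcal N$,*
$$\left(\frac{V(X_\infty)}{V_n},\ \frac{4T}{nV_n},\ \frac{\bar d(X_\infty)-\bar d(x_n)}{\sqrt{V_n/n}}\right)\Longrightarrow\left(0,\ \frac1\Gamma,\ \frac{\mathcal N}{\sqrt\Gamma}\right).$$

The proof is in SI A.3. Since $\mathbb E\Gamma^{-1}=1$, Fatou's lemma and Proposition 3.1(a) give $\mathbb ET\sim nV_n/4$. These rules therefore make asymptotically as many flips, on average, as any calibrated rule can.

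The last limit is a Student $t_4$ variable scaled to have variance one. The variance between the degrees of the input becomes variance between runs of the generator.

## 4 Applications to graph generation

### 4.1 Fidelity and diversity

Reinert and Xu (2024) measure diversity by Hamming distance, and fidelity by the total variation distance between empirical degree distributions. They suggest about $N\log N$ steps, that is, time $\log N$.

**Corollary 4.1.** *Let $X_0\sim G(n,p)$ with $p\in(0,1)$ fixed.*

*(a) For the Bi_deg table and any deterministic $t_n\in[n^{-1/3},\infty]$,*
$$n^{-3/2}d_H(X_0,X_{t_n})\to\frac1{4\sqrt{\pi p(1-p)}}$$
*in probability, and $n^{-3/2}T$ has the same limit. The empirical degree distributions of $X_0$ and $X_{t_n}$ are at total variation distance at least $\frac12-o_{\mathbb P}(1)$.*

*(b) For the rules of Theorem 3.3, if $1\ll t_n\ll n$, then $\mathbb Ed_H(X_0,X_{t_n})\sim2p(1-p)N$ and $V(X_{t_n})/V(X_0)\to1$ in probability. If $t_n\gg n$, this ratio tends to zero.*

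Thus SteinGen with edges, two-stars and three-stars fails both criteria, although $G(n,p)$ belongs to the corresponding ERGM family. Smoothing the same statistic gives a range of running times in which the output is diverse and keeps its degree variance.

### 4.2 Refitting to a batch of graphs

AgraSSt pools its table over $L$ graphs. Suppose all $L$ graphs evolve under their pooled Bi_deg table. The proof of Proposition 3.1(b) applies unchanged to the pooled degree counts. For independent $G(n,p)$ inputs, these have $\mathbb E(Q_1+Q_2)=O(L^2n^{3/2})$. Each graph therefore makes $O(Ln^{3/2})$ flips on average. Changing a fixed fraction of the vertex pairs requires $L$ to be at least of order $\sqrt n$.

## 5 Discussion and future directions

Three questions remain open.

(i) For the unsmoothed Sum_deg table we have proved only Proposition 3.1(a). We conjecture that (2) also holds for this table with a $G(n,p)$ input. Our proof does not control the sparsely filled cells at its extremes.

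(ii) The table of common neighbours preserves expected edge and triangle counts, but need not satisfy (1). We have not determined its lifetime or its final graph.

(iii) Both theorems concern dense inputs and are asymptotic. Sparse networks, and the accuracy of the limits for small $n$, need separate study.

## A Supplementary Information: proofs

We use four published results.

- **Local limit theorem** (see Pitman, 1997). If $S$ is a sum of independent Bernoulli variables with variance $\sigma^2$, then $\sup_k|\sigma\mathbb P(S=k)-\varphi((k-\mathbb ES)/\sigma)|\le C/\sigma$. Here $\varphi$ is the standard normal density and $C$ is universal.
- **Freedman's inequality** (see van de Geer, 1995). If $M$ is a martingale with $M_0=0$, jumps of size at most $K$ and $\langle M\rangle\le v$, then $\mathbb P(\sup M\ge y)\le\exp(-y^2/(2v+2Ky))$.
- **Diffusion approximation** (Ethier and Kurtz, 1986, Theorem 7.4.1). Consider a well-posed diffusion with continuous coefficients. Processes with the same starting point converge weakly to it if their jumps tend uniformly to zero and their drift and predictable covariation rates differ from its coefficients by a uniform $o(1)$.
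- **Hitting time** (Göing-Jaeschke and Yor, 2003). A squared Bessel process of dimension $d<2$, started at $1$, reaches zero at a time distributed as $1/(2\gamma)$, where $\gamma\sim\mathrm{Gamma}(1-d/2,1)$.

The total flip rate is $W=\sum_s|g_s-x_s|$, so $T_t-\int_0^tW(X_u)\,du$ is a martingale.

### A.1 Proof of Proposition 3.1

(a) We have $\Delta_sm=1$ and $\Delta_s\sum_id_i^2=2k_s+2$. By (1), $\mathcal Lm=\mathcal L\sum_id_i^2=0$. Each flip changes $m$ by $\pm1$, so $\mathcal Lm^2=W$. Since $V=\sum_id_i^2-4m^2/n$, it follows that $\mathcal LV=-4W/n$. Take expectations, use $V\ge0$, and let $t\to\infty$.

(b) In a cell with $E$ edges and $F$ non-edges, additions and deletions both have total rate $EF/(E+F)$. Hence additions and deletions of type $\{a,b\}$ have a common total rate $w_{ab}$. It satisfies $w_{ab}\le h_ah_b$, and $W=2\sum_{a\le b}w_{ab}$.

These flips change $h$ by $\pm e_{ab}$, where $e_{ab}=\mathbf 1_{a+1}-\mathbf 1_a+\mathbf 1_{b+1}-\mathbf 1_b$. For a function $\Phi$ of $h$, therefore,
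$$\mathcal L\Phi=\sum_{a\le b}w_{ab}\big[\Phi(h+e_{ab})+\Phi(h-e_{ab})-2\Phi(h)\big]. \tag{3}$$
In particular, each $h_a$ is a nonnegative martingale, so an empty degree class stays empty. For a quadratic form $\Phi$, the bracket equals $2\Phi(e_{ab})$. Direct calculation gives:

| $b-a$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $Q_1(e_{ab})$ | $-4$ | $0$ | $-3$ | $-2$ | $-2$ |
| $Q_2(e_{ab})$ | $0$ | $-1$ | $2$ | $-1$ | $0$ |

Fix $J=\{c:h_{c+1}(x)>0\}$ and put $\Phi(h)=\sum_{c\in J}h_c(h_{c+1}+h_{c+2})$. If $w_{ab}>0$ in a reachable state, then the classes $a,a+1,b,b+1$ are nonempty. They were therefore nonempty initially, and $a-1,a,b-1,b\in J$.

It follows that $\Phi(e_{ab})$ contains every nonzero term of $Q_1(e_{ab})+Q_2(e_{ab})$, except possibly the term of $Q_2$ when $b-a=3$. In every case $\Phi(e_{ab})\le-1$. Hence $\mathcal L\Phi\le-W$, and $\mathbb ET\le\Phi(h(x))=Q^*(x)$. ∎

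### A.2 Proof of Theorem 3.2

Constants depend only on $\delta$, and $n$ is large. The table above shows that flips with $b-a\ge3$ reduce $Q_1$ by two on average. We must show that the other flips are negligible and that $Q_1$ is nearly exhausted.

Let $\nu_i=\mathbb Ed_i(X_0)$, and define
$$\mu_a=1+n^{-1/2}\sum_ie^{-|a-\nu_i|/\sqrt n},\qquad\Sigma=\sum_{a=0}^{n-1}\mu_a^2,\qquad\hat h_a=\sum_{|c-a|\le3}h_c.$$
We repeatedly use $\mu_a\le e^{|a-b|/\sqrt n}\mu_b$.

**Lemma A.1.** *We have $\mathbb Eh_a(X_0)^3\le C\mu_a^3$, $\ c\Sigma\le\mathbb EQ\le C\Sigma$, and $n\le\Sigma\le Cn^{3/2}$.*

*Proof.* Let $S$ be a sum of between $n/2$ and $2n$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$. Tilt its law by $e^{\pm S/\sqrt n}$ and apply the local limit theorem to the tilted sum. Since $\mathbb Ee^{\pm(S-\mathbb ES)/\sqrt n}\le C$, this gives
$$\mathbb P(S=k)\le Cn^{-1/2}e^{-|k-\mathbb ES|/\sqrt n}.$$
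Given the indicators among at most three vertices, their degrees are independent sums of this kind, up to bounded shifts. The $j$th factorial moment of $h_a$ is thus at most $C\mu_a^j$ for $j\le3$. This proves the moment bound, and hence $\mathbb EQ\le C\Sigma$.

Cover $[0,n)$ by $\lceil\sqrt n\rceil$ disjoint intervals of length $\sqrt n$, and let $n_l$ count the $\nu_i$ in the $l$th. Then $cn^{3/2}\le\sum_ln_l^2\le n^2$, and
$$\Sigma\le2n+Cn^{-1/2}\sum_{i,j}e^{-|\nu_i-\nu_j|/(2\sqrt n)}\le Cn^{-1/2}\sum_ln_l^2\le Cn^{3/2}.$$
If $i\ne j$ and $\nu_i,\nu_j$ share an interval, the local limit theorem gives $\mathbb P(d_j-d_i=1)\ge cn^{-1/2}$. Thus $\mathbb EQ\ge cn^{-1/2}(\sum_ln_l^2-n)\ge c\Sigma$. ∎

The next lemma prevents vertices from piling up in a few classes. It uses a product of gaps, as in the theory of non-colliding walks (Karlin and McGregor, 1959). We nest the gaps so that the product is multilinear.

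**Lemma A.2.** *For $t\le1$, $\ \mathbb Eh_a(X_t)^3\le C\mu_a^3$.*

*Proof.* Let $H_a=\sum_{c\le a}h_c$, and put
$$R_c=(H_c-H_{c-1})(H_{c+1}-H_{c-2})(H_{c+2}-H_{c-3}).$$
Each factor lies between $h_c$ and $\hat h_c$. A flip of type $\{a,b\}$ changes $H$ by $\pm(\mathbf 1_a+\mathbf 1_b)$, and $R_c$ is affine in each coordinate of $H$. The bracket in (3) therefore vanishes unless $a\ne b$ both lie in $[c-3,c+2]$. In that case it equals $2\partial_a\partial_bR_c\le2\hat h_c$. As $w_{ab}\le h_ah_b$,
$$\mathcal LR_c\le\hat h_c^3\le49\sum_{|a-c|\le3}R_a.$$
Apply Gronwall's inequality to $\max_c\mathbb ER_c(X_t)/\mu_c^3$, which is bounded at $t=0$ by Lemma A.1. ∎

Call $a$ *live* if $h_ah_{a+1}>0$. For an interval $I$ of $\lceil\sqrt n\rceil$ integers, let $\ell_I(t)$ count its live elements in $X_t$. This number is nonincreasing in $t$.

**Lemma A.3.** *For $0<t\le1$, $\ \mathbb E\ell_I(t)^2\le Ct^{-1}\sqrt n\log n$.*

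*Proof.* Call a pair *untouched* if its clock does not ring in $[0,1]$. Independently over pairs, each is an untouched edge with probability at least $\delta/e$, and an untouched non-edge with probability at least $\delta/e$.

Let $\mathcal E$ be the following event. For all $r\ge\log^2n$ and all distinct vertices $u_1,v_1,\dots,u_r,v_r$, at least $c_0r^2$ index pairs $i<j$ have $u_iu_j$ an untouched non-edge and $v_iv_j$ an untouched edge. For small $c_0$, Chernoff's bound gives
$$\mathbb P(\mathcal E^c)\le\sum_{r\ge\log^2n}n^{2r}e^{-cr^2}\le n^{-2}.$$

Put $\Lambda=\sum_{c\in I\cup(I+1)}\log(1+h_c)$. By concavity, every bracket in (3) for $\Lambda$ is nonpositive. Let $I'$ consist of the live elements of $I$ of the more frequent parity. For $a<b$ in $I'$, the classes $a,a+1,b,b+1$ are distinct and nonempty, and the bracket is
$$\sum_{c\in\{a,a+1,b,b+1\}}\log\Big(1-\frac1{(1+h_c)^2}\Big)\le-\frac12\Big(\frac1{h_ah_b}+\frac1{h_{a+1}h_{b+1}}\Big).$$

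Let $F_{ab}\le h_ah_b$ count the non-edges between classes $a$ and $b$. Let $E_{ab}\le h_{a+1}h_{b+1}$ count the edges between classes $a+1$ and $b+1$. These pairs form the cell of type $\{a,b\}$, so $w_{ab}\ge E_{ab}F_{ab}/(h_ah_b+h_{a+1}h_{b+1})$. Hence
$$-\mathcal L\Lambda\ge\frac12\sum_{a<b\in I'}\frac{F_{ab}}{h_ah_b}\cdot\frac{E_{ab}}{h_{a+1}h_{b+1}}.$$

Choose a uniform vertex $v_c$ independently from each nonempty class $c$. The last sum is the mean number of pairs $a<b$ in $I'$ for which $v_av_b$ is a non-edge and $v_{a+1}v_{b+1}$ is an edge. On $\mathcal E$, at any time in $[0,1]$ with $|I'|\ge\log^2n$, every choice gives at least $c_0|I'|^2$ such pairs. Therefore, for $u\le1$,
$$-\mathbb E\mathcal L\Lambda(X_u)\ge c\,\mathbb E\ell_I(u)^2-C\log^4n.$$
Integrate over $[0,t]$, and use $0\le\Lambda\le C\sqrt n\log n$ and the monotonicity of $\ell_I$. ∎

We now prove the theorem. Put $t_0=n^{-1/3}$.

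*After time $t_0$.* Cover $\{0,\dots,n-1\}$ by disjoint intervals $I$ as above. The weights $\mu_a$ are comparable within each interval. By Hölder's inequality and Lemmas A.2 and A.3,
$$\mathbb EQ^*(X_{t_0})\le C\sum_a\mu_a^2\,\mathbb P(a\text{ is live at }t_0)^{1/3}\le C\Sigma\max_I\Big(\frac{\mathbb E\ell_I(t_0)}{|I|}\Big)^{1/3}\le Cn^{-1/40}\Sigma. \tag{4}$$
The last step uses $(n^{-1/6}\log n)^{1/6}\le Cn^{-1/40}$. Since $Q_1\le Q^*$, this bounds $\mathbb EQ_1(X_{t_0})$. By Proposition 3.1(b) and the Markov property, it also bounds $\mathbb E(T-T_{t_0})$.

*Before time $t_0$.* Define the martingale $M$ by
$$Q_1(X_t)-Q+2T_t=M_t+\int_0^t(\mathcal LQ_1+2W)(X_u)\,du. \tag{5}$$
The table in A.1 gives $|\mathcal LQ_1+2W|\le4\sum_{0\le b-a\le2}h_ah_b$. By Lemma A.2, the integral up to $t_0$ has mean absolute value at most $Ct_0\Sigma$.

A flip of type $\{a,b\}$ changes $M$ by at most $C(\hat h_a+\hat h_b)$. Since $w_{ab}\le h_ah_b$ and $\sum_bh_b=n$, the bracket $\langle M\rangle$ grows at rate at most $Cn\sum_{a=0}^{n-1}\hat h_a^3$. With $\mu^*=\max_{0\le a<n}\mu_a$, this gives $\mathbb EM_{t_0}^2\le Ct_0n\mu^*\Sigma$.

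The bounds $\Sigma\ge c\sqrt n(\mu^*)^2$ and $\Sigma\ge n$ imply $\Sigma\ge cn^{3/4}\mu^*$. Hence $\mathbb EM_{t_0}^2\le Cn^{-1/12}\Sigma^2$. Together with (4) and (5), this proves $\mathbb E|2T-Q|\le Cn^{-1/40}\Sigma$.

*Hamming distance.* The difference $T-d_H(X_0,X_\infty)$ is nonnegative and at most twice the number of flips of previously flipped pairs. At time $u$ such flips have rate at most $T_u$. Their mean number is therefore at most $t_0\mathbb ET+\mathbb E(T-T_{t_0})\le Cn^{-1/40}\Sigma$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.3

Fix $A>1$. Constants may depend on $A$, $p$ and $\lim V_n/n^2$. Choose $\gamma=\gamma_n\to0$ with $\gamma\ge n^{-1/4}$ and $\max_i|z_i(x_n)|=o(\gamma n)$. For the kernel rule, put $\epsilon=\varepsilon_n+1/\omega_n$ and require also $\epsilon\lambda^{-3/2}=o(\gamma)$. Call $x$ *tame* if
$$|p(x)-p_n|<n^{-1/4},\qquad A^{-1}<V(x)/V_n<A,\qquad\max_i|z_i|<\gamma n.$$

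**Step 1: the least squares line.** Put $y=x-p(x)$ and $\sigma^2=p(x)(1-p(x))$. The centred version of $k_s$ is $\tilde k_s=z_i+z_j-2y_s$. We have
$$\sum_{j\ne i}y_{ij}=z_i,\qquad\sum_sy_s(z_i+z_j)=V,\qquad\sum_s(z_i+z_j)^2=(n-2)V. \tag{6}$$
It follows that
$$g^0=p(x)+\hat\beta\tilde k,\qquad\hat\beta=\frac{V-2N\sigma^2}{(n-6)V+4N\sigma^2},$$
where the denominator is $\sum_s\tilde k_s^2$. Since $\sum_{j\ne i}\tilde k_{ij}=(n-4)z_i$,
$$\sum_{j\ne i}(g^0_{ij}-x_{ij})=-\theta z_i,\qquad\theta=\frac{2(n-2)N\sigma^2-2V}{(n-6)V+4N\sigma^2}. \tag{7}$$
For tame $x$ we have $c\le\theta\le C$, $|\hat\beta|\le C/n$, $\|\tilde k\|_2^2\asymp n$ and $\|\tilde k\|_\infty\le C\gamma n$. Hence
$$\|g^0-p(x)\|_2\le Cn^{-1/2},\qquad\|g^0-p(x)\|_\infty\le C\gamma. \tag{8}$$

**Step 2: separating the noise.** The coordinates of $M_t=X_t-X_0-\int_0^t(g(X_u)-X_u)\,du$ are martingales. They have unit jumps, no common jumps, and brackets growing at rate at most one. Variation of constants gives $X_t=Z_t+D_t+c_t$, where $c_t$ is constant over pairs and
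$$Z_t=e^{-t}(x_n-p_n)+\int_0^te^{u-t}\,dM_u,\qquad D_t=\int_0^te^{u-t}\big(g(X_u)-p(X_u)\big)\,du.$$
The vector $D_t+c_t=e^{-t}p_n+\int_0^te^{u-t}g(X_u)\,du$ has entries in $[0,1]$, so $\|Z_t\|_\infty\le1$.

Fix $\alpha,\alpha'\in\{-1,1\}^n$ and an integer $1\le l\le n^2$. For $t\le l$, the martingale $\sum_{i\ne j}\alpha_i\alpha_j'\int_0^te^{u-l}\,dM_{ij,u}$ has jumps at most $2$ and bracket at most $n^2$. By Freedman's inequality, it exceeds $3n^{3/2}$ with probability at most $e^{-2n}$. A union bound, with $l=\lceil t\rceil$, shows that
$$\mathbb P\Big(\sup_{t\le n^2}\|Z_t\|_\square<9\varepsilon_n\Big)\to1. \tag{9}$$

Let $\tau$ be the first time at which $X_t$ is not tame or $\|Z_t\|_\square\ge9\varepsilon_n$, capped at $n^2$.

**Step 3: both rules stay close to the line.** We claim that, uniformly for $t<\tau$,
$$\|g(X_t)-g^0(X_t)\|_\infty=o(\gamma). \tag{10}$$

*Logistic rule.* At $\operatorname{logit}p(x)+w/\sigma^2$, the logistic function equals $p(x)+w+\rho(w)$, with $|\rho(w)|\le Cw^2$. For $w=\beta_0+\beta_1\tilde k$, the likelihood equations are
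$$\beta_0=-\langle\rho(w),1\rangle,\qquad\beta_1-\hat\beta=-\langle\rho(w),\tilde k\rangle/\|\tilde k\|_2^2.$$
On the box $|\beta_0|\le n^{-1/2}$, $|\beta_1-\hat\beta|\le1/n$, we have $\|w\|_2^2\le C/n$. The right sides are therefore $O(1/n)$ and $O(\gamma/n)$. Brouwer's theorem gives a solution in the box, and by strict concavity it is the maximum likelihood fit. It satisfies $\|g-g^0\|_\infty\le C\gamma^2$.

*Kernel rule.* The kernel is at most one on the diagonal, so $\|f\|_2\le\|f\|_\infty\le\|f\|_{\mathcal H}$. It can be written as $\mathbb E_\xi[\phi_\xi(a,b)\overline{\phi_\xi(a',b')}]$, where
$$\phi_\xi(a,b)=\tfrac12\big(e^{\mathrm i(\xi_1a+\xi_2b)}+e^{\mathrm i(\xi_1b+\xi_2a)}\big).$$
Here $\xi_1,\xi_2\sim N(0,\omega^{-2})$ are equal for the first kernel and independent for the second.

Replacing the type of $ij$ by $\{d_i,d_j\}$ changes $\phi_\xi$ by at most $|\xi_1|+|\xi_2|$. After this replacement, $\langle Z_t,\phi_\xi\rangle$ becomes $(2N)^{-1}\sum_{i\ne j}Z_{ij,t}e^{\mathrm i\xi_1d_i}e^{\mathrm i\xi_2d_j}$, which has modulus at most $C\|Z_t\|_\square$. By the reproducing property,
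$$|\langle Z_t,f\rangle|\le\|f\|_{\mathcal H}\big(\mathbb E_\xi|\langle Z_t,\phi_\xi\rangle|^2\big)^{1/2}\le C\epsilon\|f\|_{\mathcal H}.$$

Let $f_t$ be the minimiser at $X_t$. Its first-order condition in the direction $f_t$, together with $f_t\perp1,k$, gives
$$\|f_t\|_2^2+\lambda\|f_t\|_{\mathcal H}^2=\langle Z_t+D_t,f_t\rangle\le C\epsilon\|f_t\|_{\mathcal H}+\|D_t\|_2\|f_t\|_2.$$
By Young's inequality, the left side is at most $\|D_t\|_2^2+C\epsilon^2/\lambda$.

Suppose the fallback has not been used before time $t<\tau$, and put $F=\max_{u\le t}\|f_u\|_2$. By (8), $\|D_u\|_2\le F+C\epsilon$ for $u\le t$. Consequently,
$$(1+\lambda)\|f_u\|_2^2\le\|f_u\|_2^2+\lambda\|f_u\|_{\mathcal H}^2\le(1+\lambda/2)F^2+C\epsilon^2/\lambda.$$
Maximising over $u$ gives $F\le C\epsilon/\lambda$. The same display then gives $\|f_t\|_\infty\le C\epsilon\lambda^{-3/2}=o(\gamma)$. By (8), the fallback is not used at time $t$ either. It therefore has no first use before $\tau$, and (10) follows.

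**Step 4: no degree escapes.** By (1), (7) and (10), before $\tau$ we have $\mathcal Lz_i=-\theta z_i+o(\gamma n)$. A flip changes $z_i$ by at most $1$ if the pair contains $i$, and by $2/n$ otherwise. For $\psi=\cosh(z_i/\sqrt n)$, Taylor's formula gives
$$\mathcal L\psi\le n^{-1/2}\sinh(z_i/\sqrt n)\,\mathcal Lz_i+C\psi.$$
The right side is nonpositive if $|z_i|\ge\gamma n/2$, and at most $C\sqrt n\,e^{\gamma\sqrt n/2}$ otherwise. Dynkin's formula and Markov's inequality yield
$$\mathbb P\big(\max_i|z_i(X_\tau)|\ge\gamma n\big)\le Cn^{7/2}e^{-\gamma\sqrt n/2}\to0.$$

Proposition 3.1(a) and Doob's inequality also give $\mathbb P(\sup_t|p(X_t)-p_n|\ge n^{-1/4})=O(n^{-1/2})$. Combine these bounds with (9). With probability tending to one, $\tau$ is either $n^2$ or the exit time of $V(X_t)/V_n$ from $(A^{-1},A)$.

**Step 5: the diffusion coefficients.** Before $\tau$, (8) and (10) show that the flip rate of $s$ is
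$$\pi_s=|g_s-x_s|=2\sigma^2+(1-2p(x))y_s+O(\gamma).$$
They also give $\|D_t\|_\infty\le C\gamma$. Since $y$ is the centred version of $Z_t+D_t$, we obtain $\|y\|_\square\le2\|Z_t+D_t\|_\square=o(1)$.

View $y$ as a symmetric matrix with zero diagonal. Then $\|y\|_{\rm op}^4\le\operatorname{tr}y^4\le n^4\|y\|_\square=o(n^4)$. Hence
$$\sum_sy_s(z_i+z_j)^2=\sum_iz_i^3+z^\top yz=o(nV).$$
Together with (6), this gives
$$W=\sigma^2n^2+o(n^2),\qquad\sum_s\pi_s(z_i+z_j)=o(n^{5/2}),\qquad\sum_s\pi_s(z_i+z_j)^2=2\sigma^2nV+o(n^3).$$

A flip of $ij$ changes $m$ by $\pm1$ and $V$ by $\pm2(z_i+z_j)+2-4/n$, with the same sign. Recall that $\mathcal Lm=0$ and $\mathcal LV=-4W/n$. Before $\tau$, the left side of (2) therefore has uniformly vanishing jumps, and its drift and covariation rates are
$$(-2,1,0)+o(1),\qquad\operatorname{diag}(4V/V_n,\,0,\,1)+o(1).$$

**Step 6: convergence and absorption.** After $\tau$, continue the rescaled triple as a diffusion with drift $(-2,1,0)$ and covariance $\operatorname{diag}(4(A^{-1}\vee(u\wedge A)),0,1)$, where $u$ is its first coordinate. This diffusion has Lipschitz coefficients. By Step 5 and the diffusion approximation theorem, the continued triple converges to it.

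Under the limit law, the exit time of the first coordinate from $(A^{-1},A)$ is finite and is almost surely a continuous function of the path. Time $n^2$ corresponds to $r\asymp n$, so $\mathbb P(\tau=n^2)\to0$. By Step 4, (2) holds with both sides stopped at their exit times from $(A^{-1},A)$.

Since $V(X_t)$ is a nonnegative supermartingale, the exit is at the upper end with probability at most $1/A$. If it is at the lower end, apply Proposition 3.1(a) from the exit time. Over the whole remaining lifetime:

- the first coordinate exceeds $A^{-1/2}$ with probability at most $A^{-1/2}$;
- the second coordinate increases by at most $1/(2A)$ in mean;
- the largest displacement of the third coordinate has mean square at most $2/A$, by Doob's inequality.

These bounds are uniform in $n$. As $A\to\infty$, the stopped limit converges uniformly to the right side of (2). This proves (2). Finally, $2\zeta$ is distributed as $1/\Gamma$ and is independent of $B'$, which gives the terminal laws. ∎

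### A.4 Proof of Corollary 4.1

(a) The local limit theorem gives $\mathbb P(d_2-d_1=1)\sim(4\pi np(1-p))^{-1/2}$. Thus $\mathbb EQ\sim n^{3/2}/(2\sqrt{\pi p(1-p)})$.

To compute $\mathbb EQ^2$, condition each term on the indicators among the vertices involved. Terms with four distinct vertices contribute $(1+o(1))(\mathbb EQ)^2$, and the others contribute $O(n^2)$. Hence $Q/\mathbb EQ\to1$ in probability, and Theorem 3.2 gives the stated limits.

Next put $S(h)=\sum_a\min(h_a,h_{a+1})$. For fixed $K$, uniformly over $|a-np|\le K\sqrt n$, the same conditioning shows that $\mathbb Eh_a^2\sim(\mathbb Eh_a)^2$ and $\mathbb Eh_{a+1}\sim\mathbb Eh_a$ for the input. The other classes hold at most $Cn/K^2$ vertices in mean. Thus $S(h(X_0))=n-o_{\mathbb P}(n)$.

The function $S$ is concave, so $S(h(X_t))$ is a supermartingale by (3). Arguing as in (4), and using $\sum_{a=0}^{n-1}\mu_a\le Cn$,
$$\mathbb ES(h(X_{t_n}))\le\mathbb ES(h(X_{t_0}))\le C\sum_a\mu_a\,\mathbb P(a\text{ is live at }t_0)^{1/3}=o(n).$$
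The claim follows from $S(h)-S(h')\le2\sum_a(h_a-h'_a)_+=2n\,d_{TV}(h/n,h'/n)$.

(b) The statements about $V$ follow from (2). If $t_n=o(n)$, Step 6 gives $\mathbb P(\tau\le t_n)\to0$. Before $\tau$ we have $g_s=p+o(1)$ uniformly. Hence $H(t)=\mathbb Ed_H(X_0,X_t)$ satisfies
$$H'(t)=2p(1-p)N-H(t)+o(N)$$
uniformly for $t\le t_n$. Since $H(0)=0$ and $t_n\to\infty$, we obtain $H(t_n)\sim2p(1-p)N$. ∎
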